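# When Maximum Likelihood Misses the Statistical Limit in Random Tensors with Correlated Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood estimation in a symmetric Gaussian tensor of order $d\ge3$ carrying $r$ spikes, whose weights and correlations stay fixed as the dimension grows. For every fixed $k$, we prove that the best rank-$k$ approximation reaches the information-theoretic threshold for weak recovery if and only if the best rank-one approximation already does. For spikes of equal magnitude, every sufficiently small nonzero correlation opens a gap between the likelihood threshold and the information-theoretic one, and we compute this gap to leading order. For two spikes of opposite weights, there is a gap at every correlation in $(0,1)$. For fixed $k\ge r$, the largest possible ratio of the two thresholds tends to $\sqrt r$ as $d\to\infty$.

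## 1. Introduction

Latent components are usually extracted from multiway data by fitting a short sum of rank-one tensors by least squares. A basic model for this procedure is the multi-spiked tensor
$$
\mathcal T=\mathcal S+\frac1{\sqrt N}\mathcal X,\qquad \mathcal S=\sum_{i=1}^r\beta_i u_i^{\otimes d},\tag{1.1}
$$
where the $u_i\in\mathbb R^N$ are unit vectors and $\mathcal X$ is symmetric Gaussian noise. The case $r=1$ is tensor PCA [MR14]. The maximum likelihood estimator (MLE) with $k$ components is defined by the problem
$$
\underset{\gamma_j\in\mathbb R,\ |v_j|=1}{\text{minimize}}\quad\Big|\mathcal T-\sum_{j=1}^k\gamma_jv_j^{\otimes d}\Big|,\tag{1.2}
$$
where $|\cdot|$ is the Frobenius norm.

Qi and Decurninge [QD25] study (1.2) with $k=r$ and without any orthogonality assumption. For critical points whose summary statistics converge, they derive equations for the limiting alignments above a threshold depending on the correlations. They then use these equations to correct the fitted weights. They also recall that for $r=1$ the MLE becomes informative exactly at the information-theoretic threshold. This raises the question of whether their approach, applied to the MLE, can be pushed down to that threshold for correlated spikes.

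We show that in general it cannot. There are intervals of signal strengths on which weak recovery is possible, while the summary statistics of the MLE have the same limits as for pure noise.

### 1.1. Related work

For $r=1$, Jagannath, Lopatto and Miolane [JLM20] proved that the likelihood threshold equals the information-theoretic threshold.

For $r>1$, information-theoretic thresholds for independent spikes are studied in [LML+17, CHL21]. Chen, Mourrat and Xia [CMX22] computed the mutual information of general finite-rank tensor models. The information-theoretic threshold used below follows from their theorem. Power iteration and stochastic gradient descent are analyzed for orthogonal spikes in [HHYC22, BGP24], and deflation for correlated spikes in [SGG23]. Azaïs, Dalmao and De Castro [ADD26] give non-asymptotic error bounds for a finite-rank MLE under a coherence constraint. We know of no earlier result separating the threshold of (1.2) from the information-theoretic one.

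Our main estimate compares exponential moments of Gaussian maxima. Stojnic [Sto25] used such comparisons for multipartite pure spin models, and they are related to Mourtada's contraction principle for the Wills functional [Mou23]. In our setting the pointwise covariance inequality fails for non-symmetric overlap matrices. We exclude these by a perturbation, following the use of Talagrand's positivity principle in Guerra's interpolation [Pan07]. That perturbations make overlap matrices symmetric is due to Panchenko [Pan18]. Limiting free energies of general spherical models are the subject of the recent papers [CM26, Che26]. We need an explicit bound, uniform over low-rank tensors, and we prove it directly.

### 1.2. Contributions

Fix $d\ge3$, $r$, $k$, the weights and the correlations. Multiply the signal by $\lambda>0$ and let $N\to\infty$. Write $\lambda_{\rm IT}$ for the information-theoretic threshold and $\lambda_k$ for the threshold of (1.2).

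- We have $\lambda_k=\lambda_{\rm IT}$ if and only if $\lambda_1=\lambda_{\rm IT}$ (Theorem 5.3). Both $\lambda_1$ and $\lambda_{\rm IT}$ have finite-dimensional formulas, so this decides for every signal whether maximum likelihood reaches the optimal threshold.
- For weights $\pm1$ and largest absolute correlation $\rho\to0$, the threshold $\lambda_{\rm IT}$ drops by an explicit amount of order $\rho^2$, while $\lambda_k$ moves by only $O(\rho^d)$ (Theorem 6.1).
- For two spikes of opposite weights, $\lambda_k>\lambda_{\rm IT}$ at every correlation in $(0,1)$ (Theorem 6.2).
- For $k\ge r$, the supremum of $\lambda_k/\lambda_{\rm IT}$ over signals with $r$ spikes tends to $\sqrt r$ as $d\to\infty$ (Theorem 6.3).

We assume neither that (1.2) has a solution nor that its summary statistics converge. The results concern global optimizers, and other critical points may be informative below $\lambda_k$. We do not obtain a formula for $\lambda_k$ in general.

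### 1.3. Organization

Section 2 collects the tools, and Section 3 defines the thresholds. Section 4 bounds the fit of low-rank tensors to the noise. Section 5 gives the lower bound on $\lambda_k$, and Section 6 measures the resulting gap. Proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations

The space $S^d(\mathbb R^N)$ of symmetric tensors carries the Frobenius inner product. The noise $\mathcal X$ is a standard Gaussian vector in this space, as in [QD25], and we put $\mathcal Z=\mathcal X/\sqrt N$.

We write $\mathcal Y(v)=\langle\mathcal Y,v^{\otimes d}\rangle$ and $\|\mathcal Y\|=\max_{|v|=1}|\mathcal Y(v)|$. For matrices, $\|\cdot\|$ is the operator norm and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. The $N\times N^{d-1}$ unfolding of $\mathcal Y$ is $\mathcal Y_{(1)}$, and $A_{[a]}$ denotes a matrix $A$ acting in mode $a$.

Let $\Sigma_k$ be the set of sums $\sum_{j\le k}\gamma_jv_j^{\otimes d}$. Let $\mathcal M_k\supset\Sigma_k$ be the set of symmetric tensors whose unfolding has rank at most $k$. Limits of random variables are in probability as $N\to\infty$, and "w.h.p." means with probability tending to one.

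### 2.2. The rank-one model

Define
$$
\beta_c^2=\min_{0<q<1}\frac{-\log(1-q)-q}{q^d},\qquad E_0^2=\min_{z>0}\Big(1+\frac dz\Big)\log(1+z).\tag{2.1}
$$
The first ratio equals $\sum_{j\ge2}q^{j-d}/j$, so it has a unique minimizer $q_c$, which is nondegenerate. Let $z_*$ be the second minimizer. Its first-order condition gives $E_0^2=(z_*+d)^2/(d(1+z_*))$. For $d=3$ we have $q_c\approx0.645$, $\beta_c\approx1.207$ and $E_0\approx1.657$.

**Theorem 2.1** ([JLM20]; for the value of $E_0$ see [CS17, Proposition 3]). *Let $d\ge3$, $\beta\ge0$ and $|u|=1$. Then $\max_{|v|=1}\{\beta\langle u,v\rangle^d+\mathcal Z(v)\}$ converges to a constant. This constant equals $E_0$ if $\beta\le\beta_c$ and exceeds $E_0$ if $\beta>\beta_c$.*

Throughout the paper, $t=z_*/(z_*+d)$. We will use
$$
E_0^2\ge\log d,\qquad 1-t\ge\frac1{d+3},\qquad E_0^2\sim\beta_c^2\sim\log d\quad(d\to\infty).\tag{2.2}
$$
The first bound follows by treating $z\ge d$ and $z<d$ separately, as $\log(1+z)/z$ is decreasing. The second follows from $\log(1+z_*)\le E_0^2\le2\log(1+d)$. For the third, use $\beta_c^2\ge\sum_{j=2}^d1/j$, and test (2.1) at $z=1/(1-q)=d\log d$.

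### 2.3. Spin glass tools

For a probability measure $\nu$ and a function $g$, let $\nu_g$ be the probability measure proportional to $e^g\nu$. A *perturbation of size $b$* is a random function which, given some auxiliary variables, is a centered Gaussian process with variance at most $b$.

**Theorem 2.2** (Positivity principle [Pan07, Theorem 1]). *For every $\epsilon>0$ there is $b$ such that the unit sphere of every Euclidean space carries a perturbation $g$ of size $b$ with the following property. For all probability measures $\nu$ on the sphere,*
$$\mathbb E\,\nu_g^{\otimes2}\{\langle x,x'\rangle\le-\epsilon\}\le\epsilon.$$

Let $(p_\alpha)$ be Poisson–Dirichlet weights with parameter $m\in(0,1)$. Let $(A_\alpha)$ be i.i.d. copies of a variable $A$ with all exponential moments, independent of the weights. Then [Pan13, Chapter 2]
$$
m\,\mathbb E\log\sum_\alpha p_\alpha e^{A_\alpha}=\log\mathbb Ee^{mA}.\tag{2.3}
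$$

### 2.4. Gaussian calculations

Let $\Lambda_j=\sup\{\langle\mathcal Z,\mathcal Y\rangle:\mathcal Y\in\mathcal M_j,\ |\mathcal Y|\le1\}$. The norm $\|\mathcal Z\|$ equals the multilinear operator norm, so $\Lambda_j\le j^{d/2}\|\mathcal Z\|$. Theorem 2.1 and Gaussian concentration give
$$
\mathbb P(\Lambda_j>C_{d,j}+x)\le e^{-Nx^2/2}\qquad(x\ge0).\tag{2.4}
$$

We also use Ehrhard's inequality [Ehr83] in the following form. If $f$ is a convex function of a Gaussian vector and $\Psi$ is the standard normal distribution function, then $s\mapsto\Psi^{-1}(\mathbb P(f\le s))$ is concave.

## 3. General setting

**Assumption 3.1.** The integers $d\ge3$, $r$ and $k$, the weights $\beta_i$, and the Gram matrix $R=(\langle u_i,u_j\rangle)$ do not depend on $N$.

This assumption is in force throughout. Let $U$ be the span of the $u_i$, let $n=\dim U$, and let $P$ be the orthogonal projection onto $U$. Then $\mathcal S=O^{\otimes d}\mathcal C$ for an isometry $O:\mathbb R^n\to U$ and a fixed core $\mathcal C\in S^d(\mathbb R^n)$.

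Problem (1.2) amounts to maximizing
$$\ell(\mathcal Y)=2\langle\mathcal T,\mathcal Y\rangle-|\mathcal Y|^2$$
over $\Sigma_k$. The supremum, denoted $\ell_k^*$, need not be attained [DSL08]. We therefore call *rank-$k$ MLE* any random $\hat{\mathcal Y}=\sum_{j\le k}\hat\gamma_j\hat v_j^{\otimes d}$ with unit vectors $\hat v_j$ and $\ell(\hat{\mathcal Y})\ge\ell_k^*-o_{\mathbb P}(1)$. By (2.4), there is a constant $K$ such that w.h.p. $\ell\le-1$ on $\mathcal M_k\cap\{|\mathcal Y|\ge K\}$. In particular $|\hat{\mathcal Y}|\le K$ w.h.p.

We call $\hat{\mathcal Y}$ *uninformative* if $\langle\mathcal S,\hat{\mathcal Y}\rangle\to0$. For $\mathcal S\ne0$, define
$$
\lambda_k=\inf\{\lambda>0:\ \text{for the signal }\lambda\mathcal S,\text{ some rank-}k\text{ MLE is not uninformative}\}.
$$

For symmetric $n\times n$ matrices $0\preceq Q\prec\mathrm{Id}$, put
$$
\xi(Q)=\langle\mathcal C,Q^{\otimes d}\mathcal C\rangle,\qquad I(Q)=-\log\det(\mathrm{Id}-Q)-\operatorname{Tr}Q,
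$$
and define
$$
\Phi(\mathcal S)=\max_Q\{\xi(Q)-I(Q)\}\ge0,\qquad \lambda_{\rm IT}=\sup\{\lambda:\Phi(\lambda\mathcal S)=0\}.
$$
Let $\mathbb P_{\mathcal S}$ be the law of $\mathcal T$ when the isometry $O$ is uniformly distributed, and let $\mathbb P_0$ be the law of $\mathcal Z$. The following consequence of [CMX22] identifies $\lambda_{\rm IT}$ as the threshold for weak recovery.

**Proposition 3.2.** *We have $\frac2N\mathrm{KL}(\mathbb P_{\mathcal S}\|\mathbb P_0)\to\Phi(\mathcal S)$. For the signal $\lambda\mathcal S$, the following hold.*

1. *If $\lambda<\lambda_{\rm IT}$ and $O$ is uniform, every estimator with $|\tilde{\mathcal Y}|\le1$ satisfies $\mathbb E\langle\mathcal S,\tilde{\mathcal Y}\rangle\to0$.*
2. *If $\lambda>\lambda_{\rm IT}$, there is a randomized estimator, using only $\mathcal T$ and $r$, that w.h.p. has bounded norm and satisfies $\langle\mathcal S,\tilde{\mathcal Y}\rangle\ge c$ for a constant $c>0$.*

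*Proof.* See Appendix A. ∎

We have $0\le\xi(Q)\le\|Q\|^d|\mathcal S|^2$ and $I(Q)\ge\beta_c^2\operatorname{Tr}Q^d$. Together with the test matrices $q_cvv^\top$ and $q_c\mathrm{Id}$, these give
$$
\frac{\beta_c}{|\mathcal S|}\le\lambda_{\rm IT}\le\min\Big\{\frac{\beta_c}{\|\mathcal S\|},\frac{\sqrt n\,\beta_c}{|\mathcal S|}\Big\},\qquad \Phi(\lambda\mathcal S)\le|\mathcal S|^2(\lambda^2-\lambda_{\rm IT}^2)_+.\tag{3.1}
$$
The function $\lambda\mapsto\Phi(\lambda\mathcal S)$ is continuous and nondecreasing.

## 4. Low-rank approximations of the noise

### 4.1. A bound through the unfolding

For $x\ge0$, let
$$w(x)=\inf_{z>0}\{x/z+\log(1+z)\}.$$
This function is continuous and increasing, with $w(0)=0$ and $w(x)\le1+\log(1+x)$. For $\mathcal Y\in\mathcal M_k$ and $P^\perp=\mathrm{Id}-P$, set
$$
\pi_U(\mathcal Y)=\sum_{i=1}^kw\big(d\,\sigma_i(P^\perp\mathcal Y_{(1)})^2\big).
$$
We write $\pi_0$ for the case $U=\{0\}$.

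**Theorem 4.1.** *Fix $k$, $K$ and $n\ge0$. For deterministic subspaces $U\subset\mathbb R^N$ of dimension $n$, let*
$$
F=\sup_{\mathcal Y\in\mathcal M_k,\ |\mathcal Y|\le K}\big\{2\langle\mathcal Z,\mathcal Y\rangle-|\mathcal Y|^2-\pi_U(\mathcal Y)\big\}.
$$
*Then $\mathbb Ee^{NF/2}\le e^{o(N)}$. In particular $F\le o_{\mathbb P}(1)$.*

*Proof.* See Appendix B. ∎

This gives two bounds on the likelihood. They involve the function
$$\Delta(\sigma)=E_0^2+(1-t)\sigma^2-w(dt^2\sigma^2)/t.$$

**Corollary 4.2.** *There is $c_d>0$ with $\Delta(\sigma)\ge c_d(\sigma-E_0)^2$ for all $\sigma\ge0$. Uniformly over $\mathcal Y\in\mathcal M_k$ with $|\mathcal Y|\le K$,*
$$
\ell(\mathcal Y)\le kE_0^2+\frac{\Phi(\mathcal S)}t-\sum_{i=1}^k\Delta\big(\sigma_i(\mathcal Y_{(1)})\big)+o_{\mathbb P}(1),\tag{4.1}
$$
$$
\ell(\mathcal Y)\le kE_0^2+2\langle\mathcal S,\mathcal Y\rangle-(1-t)|P\mathcal Y_{(1)}|^2-\sum_{i=1}^k\Delta\big(\sigma_i(P^\perp\mathcal Y_{(1)})\big)+o_{\mathbb P}(1).\tag{4.2}
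$$

*Proof.* See Appendix C. ∎

### 4.2. Components that fit the noise

In the other direction, each spare component gains $E_0^2$ from the noise alone.

**Lemma 4.3.** *For $0\le j\le k$, we have $\ell_k^*\ge\ell_j^*+(k-j)E_0^2-o_{\mathbb P}(1)$, where $\ell_0^*=0$.*

*Proof.* See Appendix D. ∎

When $\Phi(\mathcal S)$ is small, (4.1) therefore forces the unfolding of an MLE to have $k$ nearly equal singular values. The next lemma turns this into near orthogonality of the components. It is false for matrices, and it needs no prior bound on the weights.

**Lemma 4.4.** *Let $d\ge3$ and $\mathcal Y=\sum_{i\le k}\gamma_iv_i^{\otimes d}$ with unit vectors $v_i$. Suppose that*
$$\eta:=\Big(\sum_{i\le k}\big(\sigma_i(\mathcal Y_{(1)})^2-1\big)^2\Big)^{1/2}\le\frac1{20}.$$
*Then $|\langle v_i,v_j\rangle|\le16\eta$ for $i\ne j$, and $1-\eta\le\gamma_i^2\le(1+\eta)/(1-128\eta^2)$.*

*Proof.* See Appendix E. ∎

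## 5. Limiting alignments of the maximum likelihood estimator

### 5.1. Asymptotic results

An uninformative MLE has the same limiting summary statistics as an MLE of pure noise.

**Proposition 5.1.** *If a rank-$k$ MLE is uninformative, then*
$$
\ell_k^*\to kE_0^2,\qquad|\hat\gamma_j|\to E_0,\qquad\langle\hat v_i,\hat v_j\rangle\to\delta_{ij},\qquad\langle u_i,\hat v_j\rangle\to0.
$$
*For the signal $\lambda\mathcal S$ with $\lambda>\lambda_k$, no rank-$k$ MLE is uninformative.*

*Proof.* See Appendix F. ∎

Our main lower bound applies even when $\Phi(\mathcal S)>0$, that is, when recovery is possible.

**Theorem 5.2.** *There is a constant $C_*$, depending only on $d$ and $k$, such that every rank-$k$ MLE is uninformative whenever*
$$
\|\mathcal S\|+C_*\,\Phi(\mathcal S)^{d/2}<\beta_c.\tag{5.1}
$$

*Proof.* See Appendix G. ∎

### 5.2. The likelihood threshold

**Theorem 5.3.** *For every nonzero signal and every $k\ge1$, we have $\lambda_{\rm IT}\le\lambda_k\le\lambda_1=\beta_c/\|\mathcal S\|$ and*
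$$
(\lambda_1-\lambda_k)\,\|\mathcal S\|\le C_*|\mathcal S|^d\big(\lambda_k^2-\lambda_{\rm IT}^2\big)^{d/2}.\tag{5.2}
$$
*Consequently,*
$$
\lambda_k=\lambda_{\rm IT}\iff\lambda_1=\lambda_{\rm IT}\iff\beta_c^2\,\xi(Q)\le\|\mathcal S\|^2I(Q)\ \text{ for all }0\preceq Q\prec\mathrm{Id}.
$$
*If $k\ge r$, then also $\lambda_k\le\sqrt r\,(E_0/\beta_c)\,\lambda_{\rm IT}$.*

*Proof.* See Appendix H. ∎

**Remark 5.4.** Every $Q\succeq0$ satisfies
$$
\sum_{i,j}|Q_{ij}|^d\le\sum_i\big((Q^2)_{ii}\big)^{d/2}\le\operatorname{Tr}Q^d.\tag{5.3}
$$
For orthogonal spikes this gives $\xi(Q)\le\|\mathcal S\|^2\operatorname{Tr}Q^d$, so $\lambda_k=\lambda_{\rm IT}$ for all weights and all $k$. The gaps below are thus caused by correlation.

## 6. Size of the gap

We first consider weak correlations. The leading term of the gap is proportional to the maximum subgraph density of the graph weighted by the squared correlations.

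**Theorem 6.1.** *Fix $d\ge3$, $r\ge2$ and $k\ge1$. Let $\beta_i\in\{-1,1\}$ and $\rho=\max_{i\ne j}|R_{ij}|$. As $\rho\to0$,*
$$
\lambda_k^2=\beta_c^2+O(\rho^d),\qquad
\lambda_{\rm IT}^2=\beta_c^2-q_c^{2-d}\max_{\emptyset\ne J\subset\{1,\dots,r\}}\frac1{|J|}\sum_{i<j,\ i,j\in J}R_{ij}^2+O(\rho^3).
$$
*In particular, $\lambda_k>\lambda_{\rm IT}$ for all sufficiently small $\rho>0$.*

*Proof.* See Appendix I. ∎

For two spikes of order three, the gap $\lambda_k^2-\lambda_{\rm IT}^2$ is about $0.775\rho^2$. With opposite weights, the correlation need not be small.

**Theorem 6.2.** *Let $\mathcal S=u_1^{\otimes d}-u_2^{\otimes d}$ with $0<\langle u_1,u_2\rangle<1$. Then $\lambda_k>\lambda_{\rm IT}$ for all $d\ge3$ and $k\ge1$.*

*Proof.* See Appendix J. ∎

Finally, the last bound of Theorem 5.3 is sharp at large order, already for positive weights and positive correlations. Here the thresholds are defined for each fixed $d$, and $d$ then tends to infinity.

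**Theorem 6.3.** *Fix $r\ge2$ and $k\ge1$, and let $p=\binom{k+r}2+1$. Let $\mathcal S=\sum_{i\le r}u_i^{\otimes d}$, where all pairwise angles between the $u_i$ equal $(\log d)^p/\sqrt d$. As $d\to\infty$,*
$$
\lambda_k^2\sim\log d,\qquad\lambda_{\rm IT}^2\sim\frac{\log d}r.
$$
*Hence for $k\ge r$, the supremum of $\lambda_k/\lambda_{\rm IT}$ over all nonzero signals with $r$ spikes tends to $\sqrt r$.*

*Proof.* See Appendix K. ∎

Intuitively, an optimal procedure pays the cost of locating this cluster of spikes only once. In (1.2), each component placed on a spike gives up the gain $E_0^2\sim\log d$ that it could obtain from the noise.

## Appendix A. Proof of Proposition 3.2

We first state [CMX22, Theorem 1.1] in the form we need. Let $X\in\mathbb R^{N\times n}$ be random with $|X|^2\le Nn$. For $\tau\ge0$ and $h\succeq0$, observe
$$\sqrt{2\tau/N^{d-1}}\,X^{\otimes d}\mathcal C+W\qquad\text{and}\qquad X\sqrt{2h}+Z,$$
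where $W$ and $Z$ have i.i.d. standard Gaussian entries. Let $F_N(\tau,h)$ be $1/N$ times the log-likelihood ratio of these observations against pure noise. Assume that:

- $\mathbb EF_N(0,\cdot)$ converges pointwise to a $C^1$ function $\psi$;
- $\mathbb E\sup_D|F_N-\mathbb EF_N|^2\to0$ for every compact set $D$ of parameters.

Then
$$
\mathbb EF_N(\tau,0)\to\sup_{Q\succeq0}\inf_{h\succeq0}\{\tau\xi(Q)+\psi(h)-\operatorname{Tr}Qh\}.\tag{A.1}
$$
We take $X=\sqrt NO$ with $O$ uniform. Symmetrization is a sufficient statistic, so $N\,\mathbb EF_N(\frac12,0)=\mathrm{KL}(\mathbb P_{\mathcal S}\|\mathbb P_0)$.

**The first assumption.** Write $X=\sqrt N\,G(G^\top G)^{-1/2}$ with $G$ standard Gaussian. The distance $|X-G|=|\sqrt N\,\mathrm{Id}-(G^\top G)^{1/2}|$ is independent of $X$, and it is bounded by a constant on an event of probability at least $1/2$.

Let $\mu_X,\mu_G,\mu_0$ be the laws of $X\sqrt{2h}+Z$, $G\sqrt{2h}+Z$ and $Z$. Conditioning $G$ on that event and using convexity of relative entropy gives $\mathrm{KL}(\mu_X\|\mu_G)\le\log2+O(1)$. The function $\log\frac{d\mu_G}{d\mu_0}(y)$ is affine in $y^\top y$, which has the same mean under $\mu_X$ and $\mu_G$. Therefore $\mathrm{KL}(\mu_X\|\mu_0)=\mathrm{KL}(\mu_G\|\mu_0)+O(1)$, and
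$$\psi(h)=\operatorname{Tr}h-\tfrac12\log\det(\mathrm{Id}+2h).$$

**The second assumption.** By rotation invariance we may fix $X$. On compact sets of parameters, $F_N$ is $O(N^{-1/2})$-Lipschitz in the noise. It is also Lipschitz in $(\sqrt\tau,\sqrt h)$ with constant $O(1+\Lambda_n+|Z|/\sqrt N)$, which is bounded in $L^2$. Gaussian concentration on a finite net gives the assumption.

The infimum of $\psi(h)-\operatorname{Tr}Qh$ equals $-I(Q)/2$ if $Q\prec\mathrm{Id}$, and $-\infty$ otherwise. So (A.1) gives the stated limit.

**Part 1.** The function $s\mapsto\frac2N\mathrm{KL}(\mathbb P_{\sqrt s\mathcal S}\|\mathbb P_0)$ is convex, with derivative $\mathbb E|\mathbb E[\mathcal S\mid\mathcal T]|^2$ [CMX22, (2.1) and Lemma 2.3]. It tends to zero on $[0,\lambda_{\rm IT}^2]$, so its derivative tends to zero for $s<\lambda_{\rm IT}^2$. The claim follows by Cauchy–Schwarz.

**Part 2.** Absorb $\lambda$ into $\mathcal S$, so that $\Phi=\Phi(\mathcal S)>0$, and pad $\mathcal C$ with zeros to lie in $S^d(\mathbb R^r)$. Let $\Pi$ be the law of $O'^{\otimes d}\mathcal C'$, where $O'$ is a uniform $N\times r$ isometry and $\mathcal C'$ is an independent standard Gaussian core. Draw $\tilde{\mathcal Y}$ from the measure proportional to $e^{N\ell/2}\Pi$.

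Gaussian concentration gives $\frac2N\log\mathbb E_{O'}e^{N\ell(O'^{\otimes d}\mathcal C)/2}\to\Phi$. Restricting $\mathcal C'$ to a small ball around $\mathcal C$ and using (2.4), we see that $e^{N\ell/2}\Pi$ has total mass at least $e^{N\Phi/3}$ w.h.p.

Since $\mathbb Ee^{N\ell(\mathcal Y)/2}=e^{N\langle\mathcal S,\mathcal Y\rangle}$, the set $\{\langle\mathcal S,\mathcal Y\rangle\le\Phi/4\}$ has expected mass at most $e^{N\Phi/4}$. For large $K$, the set $\{|\mathcal Y|\ge K\}$ has mass at most one w.h.p. Thus $\tilde{\mathcal Y}$ avoids both sets w.h.p. ∎

## Appendix B. Proof of Theorem 4.1

Let $\mathrm{St}$ be the set of isometries $V:\mathbb R^k\to U^\perp$. For $V,V'\in\mathrm{St}$, write $Q=V^\top V'$.

### B.1. Symmetry of the overlap

**Lemma B.1.** *For every $\epsilon>0$ there is a perturbation $g$ on $\mathrm{St}$, of size independent of $N$, such that $\mathbb E\int|Q-Q^\top|\,d\nu_g^{\otimes2}\le\epsilon$ for all probability measures $\nu$ on $\mathrm{St}$.*

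*Proof.* For a unit vector $\zeta\in\mathbb C^k$ and an integer $j\ge1$, the map $V\mapsto(V\zeta)^{\otimes j}$ takes values in the unit sphere of a real Euclidean space. The inner product of two images is $\operatorname{Re}\big((\zeta^*Q\zeta)^j\big)$.

If $Q$ is not symmetric, some $\zeta^*Q\zeta$ is not real, and so one of its powers has negative real part. Fix $\epsilon'>0$. By compactness, there are $\delta>0$ and finitely many pairs $(\zeta,j)$, say $M$, with the following property: whenever $\|Q\|\le1$ and $|Q-Q^\top|\ge\epsilon'$, one of the $M$ inner products is at most $-\delta$.

For each pair, pull back an independent perturbation from Theorem 2.2 at level $\min(\delta,\epsilon'/M)$. Let $g$ be their sum. Theorem 2.2 is uniform in the base measure, so it applies to each summand conditionally on the others. A union bound gives $\mathbb E\nu_g^{\otimes2}\{|Q-Q^\top|\ge\epsilon'\}\le\epsilon'$. Since $|Q-Q^\top|\le2\sqrt k$, a small $\epsilon'$ proves the lemma. ∎

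### B.2. A fixed core

Fix an isometry $O:\mathbb R^n\to U$ and a core $\mathcal D\in S^d(\mathbb R^{n+k})$. Put $\mathcal Y(\mathcal D,V)=[O\ V]^{\otimes d}\mathcal D$, and let $\Gamma$ be the lower right $k\times k$ block of $\mathcal D_{(1)}\mathcal D_{(1)}^\top$. Let $\mathcal N\subset\mathrm{St}$ be a finite set with $\log\#\mathcal N=O(N)$. We claim that
$$
\log\mathbb E\exp\Big(N\max_{V\in\mathcal N}\langle\mathcal Z,\mathcal Y(\mathcal D,V)\rangle\Big)\le\frac N2\big(|\mathcal D|^2+\operatorname{Tr}w(d\Gamma)\big)+o(N).\tag{B.1}
$$

Take independent standard Gaussians $G\in\mathbb R^{N\times k}$ and $\chi,\chi'\in\mathbb R$, and define
$$
H(V)=N\langle\mathcal Z,\mathcal Y(\mathcal D,V)\rangle+\sqrt{Nd\operatorname{Tr}\Gamma}\,\chi,\qquad
H'(V)=\sqrt N\langle G,V(d\Gamma)^{1/2}\rangle+\sqrt N|\mathcal D|\chi'.
$$
The covariance of $H$ minus that of $H'$ is $Nc(Q)$, where
$$
c(Q)=d\operatorname{Tr}\big(\Gamma(\mathrm{Id}-Q)\big)-|\mathcal D|^2+\langle\mathcal D,(\mathrm{Id}_n\oplus Q)^{\otimes d}\mathcal D\rangle.
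$$
Clearly $c(\mathrm{Id})=0$. If $Q$ is symmetric and $\|Q\|\le1$, then $c(Q)\ge0$. To see this, diagonalize $\mathrm{Id}_n\oplus Q$ and use $1-\prod_aq_a\le\sum_a(1-q_a)$, valid for $q_a\in[-1,1]$. As $c$ is a polynomial, it follows that $c(Q)\ge-C|Q-Q^\top|$ whenever $\|Q\|\le1$.

Let $H_\alpha,H'_\alpha$ be independent copies of $H,H'$. With $(p_\alpha)$ as in (2.3) and $g$ as in Lemma B.1, all independent, set
$$
\varphi(s)=m\,\mathbb E\log\sum_\alpha\sum_{V\in\mathcal N}p_\alpha\exp\Big(\frac{\sqrt sH_\alpha(V)+\sqrt{1-s}\,H'_\alpha(V)}m+g(V)\Big).
$$
Let $\langle\cdot\rangle_s$ denote the average over two independent samples $(\alpha,V),(\alpha',V')$ from the associated Gibbs measure. Gaussian integration by parts gives
$$
\varphi'(s)=-\frac N{2m}\,\mathbb E\big\langle\mathbf 1_{\alpha=\alpha'}\,c(Q)\big\rangle_s\le\frac{CN\epsilon}m.
$$
For the inequality, apply Lemma B.1 to the marginal of $V$, conditionally on everything except $g$.

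By Jensen's inequality, removing $g$ changes $\varphi$ by $O(1)$. We evaluate both endpoints by (2.3), using
$$e^{\max H}\le\Big(\sum_Ve^{H(V)/m}\Big)^m\le(\#\mathcal N)^me^{\max H}$$
and the same bounds for $H'$. This yields
$$
\log\mathbb Ee^{\max H}\le\log\mathbb Ee^{\max H'}+m\log\#\mathcal N+CN\epsilon/m+O(1).
$$
Choosing first $m$ and then $\epsilon$ small, we may replace the error terms by $o(N)$.

Let $x_1,\dots,x_k$ be the eigenvalues of $d\Gamma$. In an eigenbasis, the first term of $H'$ is at most $\sum_i\sqrt{Nx_i}\,|G_i|$, with independent standard Gaussian vectors $G_i\in\mathbb R^N$. For $z>0$,
$$\sqrt{Nx}\,|G_i|\le\frac{Nx}2\Big(1+\frac1z\Big)+\frac{z|G_i|^2}{2(1+z)}.$$
Integrating and optimizing over $z$ gives $\log\mathbb Ee^{\sqrt{Nx}|G_i|}\le\frac N2(x+w(x))$. The variables $\chi$ and $\chi'$ contribute $\frac N2\sum_ix_i$ to the left side and $\frac N2|\mathcal D|^2$ to the right side. This proves (B.1).

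### B.3. Uniformity

Every $\mathcal Y\in\mathcal M_k$ equals $\mathcal Y(\mathcal D,V)$ for some $\mathcal D$ and $V$, and then $|\mathcal Y|=|\mathcal D|$ and $\pi_U(\mathcal Y)=\operatorname{Tr}w(d\Gamma)$.

Given $\epsilon>0$, choose sufficiently fine nets of $\{|\mathcal D|\le K\}$ and of $\mathrm{St}$, of cardinalities $O(1)$ and $e^{O(N)}$. Let $F_\epsilon$ be the maximum of $2\langle\mathcal Z,\mathcal Y(\mathcal D,V)\rangle-|\mathcal D|^2-\operatorname{Tr}w(d\Gamma)$ over these nets. With $\Lambda=\Lambda_{n+2k}$, we have $F\le F_\epsilon+\epsilon(1+\Lambda)$ and $F\le2K\Lambda$. Hence
$$
\mathbb Ee^{NF/2}\le e^{N\epsilon(1+b)/2}\,\mathbb Ee^{NF_\epsilon/2}+\mathbb E\big[e^{NK\Lambda};\Lambda>b\big].
$$
By (2.4), the last term is at most one for a large $b$ independent of $\epsilon$. By (B.1), $\mathbb Ee^{NF_\epsilon/2}\le e^{o(N)}$. Letting $\epsilon\to0$ completes the proof. ∎

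## Appendix C. Proof of Corollary 4.2

For $x>0$, the infimum defining $w(x)$ is attained only at the root $z(x)$ of $z^2=x(1+z)$. Thus $w'(x)=1/z(x)$ and $w''<0$. Testing with $z=z_*$ gives
$$w(dt^2\sigma^2)/t\le(1-t)\sigma^2+E_0^2.$$
Equality holds exactly when $z_*^2=dt^2\sigma^2(1+z_*)$, that is, when $\sigma=E_0$. So $\Delta\ge0$ vanishes only at $E_0$, has $\Delta''(E_0)>0$, and grows quadratically. This proves the first claim.

For (4.1), consider
$$F(\mathcal T)=\sup\{\ell(\mathcal Y)-\pi_0(\mathcal Y):\mathcal Y\in\mathcal M_k,\ |\mathcal Y|\le K\}.$$
This function is rotation invariant, so its law is the same for fixed and for uniform $O$. The entropy inequality, Proposition 3.2 and Theorem 4.1 give
$$
\mathbb EF(\mathcal T)\le\frac2N\mathrm{KL}(\mathbb P_{\mathcal S}\|\mathbb P_0)+\frac2N\log\mathbb Ee^{NF(\mathcal Z)/2}\le\Phi(\mathcal S)+o(1).
$$
As $F(\mathcal T)$ is $2K/\sqrt N$-Lipschitz in $\mathcal X$, we get $F(\mathcal T)\le\Phi(\mathcal S)+o_{\mathbb P}(1)$. Applying this to $t\mathcal Y$ and using $\ell(\mathcal Y)=\ell(t\mathcal Y)/t-(1-t)|\mathcal Y|^2$ gives (4.1).

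For (4.2), Theorem 4.1 applied to $t\mathcal Y$ gives
$$2\langle\mathcal Z,\mathcal Y\rangle\le t|\mathcal Y|^2+\pi_U(t\mathcal Y)/t+o_{\mathbb P}(1).$$
It remains to substitute $|\mathcal Y|^2=|P\mathcal Y_{(1)}|^2+\sum_i\sigma_i(P^\perp\mathcal Y_{(1)})^2$. ∎

## Appendix D. Proof of Lemma 4.3

We show that for every fixed integer $a$,
$$
\inf_{\dim W=a}\ \max_{v\perp W,\ |v|=1}\mathcal Z(v)\ge E_0-o_{\mathbb P}(1).\tag{D.1}
$$
This suffices. Indeed, if $v$ is orthogonal to $U$ and to the components of $\mathcal Y$, then $\ell(\mathcal Y+\mathcal Z(v)v^{\otimes d})=\ell(\mathcal Y)+\mathcal Z(v)^2$.

We use Ehrhard's inequality to pass from an upper tail to a lower tail, as in [PV18]. Fix $W$ and let $f$ be the inner maximum in (D.1). Theorem 2.1 gives $f\to E_0$.

Put $\gamma=tE_0$. The identity $\Delta(E_0)=0$ reads $\gamma^2+w(d\gamma^2)=2\gamma E_0$. So Theorem 4.1, applied to the tensors $\gamma v^{\otimes d}$, gives
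$$\mathbb P(f>E_0+\delta)\le e^{-N\gamma\delta+o(N)}\qquad(\delta>0).$$
For large $N$, the concave function $h(s)=\Psi^{-1}(\mathbb P(f\le s))$ therefore satisfies $h(E_0-\delta)\le0$ and $h(E_0+\delta)\ge\sqrt{N\gamma\delta}$. For $\epsilon>\delta$, concavity gives
$$h(E_0-\epsilon)\le-\tfrac12(\epsilon-\delta)\sqrt{N\gamma/\delta}.$$
Since $\delta$ is arbitrary, $\frac1N\log\mathbb P(f\le E_0-\epsilon)\to-\infty$.

Now take a union bound over an $\epsilon$-net of the subspaces $W$, which has cardinality $e^{O(N)}$. The function $\mathcal Z(v)$ is $d\|\mathcal Z\|$-Lipschitz on the sphere, so (D.1) follows. ∎

## Appendix E. Proof of Lemma 4.4

The case $\eta=0$ is in the spirit of the Kempf–Ness theorem [KN79]. We quantify the three-mode argument which shows that the center of a form is commutative [Har75].

The unfolding has rank $k$, so the $v_j$ are a basis of its column space $W$. Let $\Gamma=\mathcal Y_{(1)}\mathcal Y_{(1)}^\top$, viewed on $W$, so that $|\Gamma-\mathrm{Id}|=\eta$. Fix $i$, and let $a\in W$ be a unit vector orthogonal to all $v_j$ with $j\ne i$. Put
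$$
A=v_ia^\top,\qquad B=AA^\top-A^\top A=v_iv_i^\top-aa^\top,\qquad\mathcal R=(A^\top_{[1]}-A^\top_{[2]})\mathcal Y.
$$
The tensor $A_{[b]}\mathcal Y=\gamma_i\langle a,v_i\rangle v_i^{\otimes d}$ does not depend on the mode $b$, and operators in different modes commute. Hence
$$\langle A^\top_{[1]}\mathcal Y,A^\top_{[2]}\mathcal Y\rangle=\langle A_{[2]}\mathcal Y,A_{[1]}\mathcal Y\rangle=|A_{[1]}\mathcal Y|^2.$$
Since $\operatorname{Tr}B=0$, we obtain
$$
|\mathcal R|^2=2|A^\top_{[1]}\mathcal Y|^2-2|A_{[1]}\mathcal Y|^2=2\operatorname{Tr}(\Gamma B)\le2\eta|B|.
$$
For the same reasons, $A_{[1]}A^\top_{[2]}\mathcal Y=A_{[3]}A^\top_{[2]}\mathcal Y$ and $A_{[3]}A^\top_{[1]}\mathcal Y=A^\top_{[1]}A_{[1]}\mathcal Y$. Therefore $(A_{[1]}-A_{[3]})\mathcal R=B_{[1]}\mathcal Y$, and
$$
\tfrac12|B|^2\le\operatorname{Tr}(B\Gamma B)=|B_{[1]}\mathcal Y|^2\le4|\mathcal R|^2\le8\eta|B|.
$$
Thus $|B|\le16\eta$. For $j\ne i$, this gives $|\langle v_i,v_j\rangle|=|Bv_j|\le16\eta$. The bound on $\gamma_i$ follows from $\gamma_i^2\langle a,v_i\rangle^2=a^\top\Gamma a\in[1-\eta,1+\eta]$ and $\langle a,v_i\rangle^2=1-|B|^2/2$. ∎

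## Appendix F. Proof of Proposition 5.1

By (4.2), every rank-$k$ MLE satisfies
$$
(\ell_k^*-kE_0^2)+(1-t)|P\hat{\mathcal Y}_{(1)}|^2+\sum_i\Delta\big(\sigma_i(P^\perp\hat{\mathcal Y}_{(1)})\big)\le2\langle\mathcal S,\hat{\mathcal Y}\rangle+o_{\mathbb P}(1).\tag{F.1}
$$
The first term is at least $-o_{\mathbb P}(1)$ by Lemma 4.3, and the other two are nonnegative. If the MLE is uninformative, all three tend to zero. Then $\sigma_i(\hat{\mathcal Y}_{(1)})\to E_0$ for $i\le k$. Lemma 4.4, applied to $\hat{\mathcal Y}/E_0$, gives the limits of $|\hat\gamma_j|$ and $\langle\hat v_i,\hat v_j\rangle$.

When the unfolding has rank $k$, each $\hat v_j$ lies in its column space. Hence
$$
\sigma_k(\hat{\mathcal Y}_{(1)})\,|P\hat v_j|\le|P\hat{\mathcal Y}_{(1)}|,\tag{F.2}
$$
which gives $\langle u_i,\hat v_j\rangle\to0$.

Now let $\lambda>\lambda_k$. For some $\lambda'<\lambda$, an MLE $\hat{\mathcal Y}$ for $\lambda'\mathcal S$ is not uninformative. By (F.1), there is $\epsilon>0$ such that $\langle\mathcal S,\hat{\mathcal Y}\rangle\ge\epsilon$ with probability at least $\epsilon$ along a subsequence. Use this $\hat{\mathcal Y}$ as a competitor for the signal $\lambda\mathcal S$ with the same noise. It shows that $\ell_k^*\not\to kE_0^2$ for that signal, so no MLE for it is uninformative. ∎

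## Appendix G. Proof of Theorem 5.2

Constants $C,c>0$ depend only on $d$ and $k$. Write $\Phi=\Phi(\mathcal S)$, $\delta=\beta_c-\|\mathcal S\|$ and $\mu=\max_j|P\hat v_j|$. Condition (5.1) says that $C_*\Phi^{d/2}<\delta\le\beta_c$. In particular, a large $C_*$ makes $\Phi$ as small as we wish.

**Step 1: the components are nearly orthogonal.** Lemma 4.3 gives $\ell(\hat{\mathcal Y})\ge kE_0^2-o_{\mathbb P}(1)$. By (4.1),
$$\sum_{i\le k}\big(\sigma_i(\hat{\mathcal Y}_{(1)})-E_0\big)^2\le C\Phi+o_{\mathbb P}(1).$$
For large $C_*$, Lemma 4.4 applies w.h.p. to $\hat{\mathcal Y}/E_0$, and
$$
\sigma_k(\hat{\mathcal Y}_{(1)})\ge E_0/2,\qquad|\hat\gamma_j|\le2E_0,\qquad|\langle\hat v_i,\hat v_j\rangle|\le C\sqrt\Phi+o_{\mathbb P}(1)\quad(i\ne j).\tag{G.1}
$$

**Step 2: the alignments are small.** Apply Theorem 2.1 with $\beta=\beta_c$ to both $\mathcal Z$ and $-\mathcal Z$, with $u$ ranging over arbitrarily fine finite nets of the unit sphere of $U$. Uniformly over unit vectors $v$, we obtain
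$$|\mathcal Z(v)|+\beta_c|Pv|^d\le E_0+o_{\mathbb P}(1).$$
Since $|\mathcal S(v)|\le\|\mathcal S\|\,|Pv|^d$, this gives $|\mathcal T(v)|\le E_0-\delta|Pv|^d+o_{\mathbb P}(1)$, and so
$$
\mathcal T(v)^2\le E_0^2-E_0\delta|Pv|^d+o_{\mathbb P}(1).\tag{G.2}
$$
By (G.1) and (G.2),
$$
\begin{aligned}
\ell(\hat{\mathcal Y})&=\sum_j\big(2\hat\gamma_j\mathcal T(\hat v_j)-\hat\gamma_j^2\big)-\sum_{i\ne j}\hat\gamma_i\hat\gamma_j\langle\hat v_i,\hat v_j\rangle^d\\
&\le kE_0^2-E_0\delta\mu^d+C\Phi^{d/2}+o_{\mathbb P}(1).
\end{aligned}
$$
Comparing with the lower bound in Step 1 gives $\mu^d\le C/C_*+o_{\mathbb P}(1)$.

**Step 3: small alignments vanish.** By (G.1), $|\langle\mathcal S,\hat{\mathcal Y}\rangle|\le2kE_0\beta_c\mu^d$. By (F.2) and (G.1), $|P\hat{\mathcal Y}_{(1)}|\ge E_0\mu/2$. So (F.1) gives
$$c\mu^2\le C\mu^d+o_{\mathbb P}(1).$$
Since $d\ge3$, Step 2 shows that $C\mu^{d-2}\le c/2$ w.h.p. once $C_*$ is large. Hence $\mu\to0$, and $\langle\mathcal S,\hat{\mathcal Y}\rangle\to0$. ∎

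## Appendix H. Proof of Theorem 5.3

Suppose that $\lambda\|\mathcal S\|>\beta_c$, and choose a unit vector $u\in U$ with $|\mathcal S(u)|=\|\mathcal S\|$. On $\mathbb Ru\oplus U^\perp$, the observation is a rank-one model of weight $\pm\lambda\|\mathcal S\|$ in dimension $N-n+1$. By Theorem 2.1 and Lemma 4.3, $\ell_k^*\ge kE_0^2+c$ w.h.p. for some $c>0$. Proposition 5.1 then shows that no MLE is uninformative. Thus $\lambda_k\le\beta_c/\|\mathcal S\|$.

Inequality (G.2) requires only $\delta>0$. For $k=1$ and $\lambda\|\mathcal S\|<\beta_c$, combine it with $E_0^2-o_{\mathbb P}(1)\le\ell(\hat{\mathcal Y})\le\mathcal T(\hat v_1)^2$ to get $P\hat v_1\to0$. Hence $\lambda_1=\beta_c/\|\mathcal S\|$.

The function $\lambda\mapsto\lambda\|\mathcal S\|+C_*\Phi(\lambda\mathcal S)^{d/2}$ is continuous and increasing. Theorem 5.2 therefore implies
$$
\lambda_k\|\mathcal S\|+C_*\Phi(\lambda_k\mathcal S)^{d/2}\ge\beta_c=\lambda_1\|\mathcal S\|.
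$$
If $\lambda_k<\lambda_{\rm IT}$, this would give $\lambda_k\ge\lambda_1\ge\lambda_{\rm IT}$, a contradiction. So $\lambda_k\ge\lambda_{\rm IT}$, and (5.2) follows from (3.1). The first equivalence follows from (5.2) and the ordering of the thresholds. The second restates $\Phi(\lambda_1\mathcal S)=0$.

Finally, let $k\ge r$. Taking the signal itself as a competitor gives $\ell_r^*\ge\lambda^2|\mathcal S|^2-o_{\mathbb P}(1)$. Lemma 4.3 and Proposition 5.1 give $\lambda_k\le\sqrt rE_0/|\mathcal S|$, and we conclude by (3.1). ∎

## Appendix I. Proof of Theorem 6.1

### I.1. The information-theoretic threshold

When $R$ is invertible, put $A=O^\top[u_1\cdots u_r]$ and $B=A^\top QA$. Then $B$ ranges over $0\preceq B\prec R$, and $\lambda^2\xi(Q)-I(Q)$ equals
$$
F(B)=\lambda^2\sum_{i,j}\beta_i\beta_jB_{ij}^d+\log\det(R-B)-\log\det R+\operatorname{Tr}(R^{-1}B).\tag{I.1}
$$
Let $f(q)=\beta_c^2q^d+\log(1-q)+q$. This function is nonpositive on $[0,1)$. It vanishes only at $0$ and $q_c$, and $f''<0$ at both points.

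At $R=\mathrm{Id}$ and $\lambda=\beta_c$, (5.3) gives $F(B)\le\operatorname{Tr}f(B)\le0$. Equality in the first inequality of (5.3) forces a positive semidefinite matrix to be diagonal. So the maximizers are exactly the matrices $B_J=\operatorname{diag}(q_i)$ with $q_i=q_c\mathbf 1_{i\in J}$, for $J\subset\{1,\dots,r\}$.

We have $F\to-\infty$ uniformly as $\det(R-B)\to0$. By compactness, for nearby parameters every maximizer lies near some $B_J$. Near $B_\emptyset=0$ we have $F\le C|Q|^d-|Q|^2/2\le0$.

Now let $J\ne\emptyset$ and $\lambda^2=\beta_c^2+\omega$ with $\omega=O(\rho^2)$. Put
$$x_i=B_{ii}-q_i,\qquad a_{ij}=(1-q_i)(1-q_j),\qquad s=\rho+|B-B_J|.$$
Up to errors $O(s^3)$,
$$
\begin{aligned}
\log\det(R-B)&=\sum_i\log(1-B_{ii})-\sum_{i<j}(R_{ij}-B_{ij})^2/a_{ij},\\
-\log\det R&=\sum_{i<j}R_{ij}^2,\\
\operatorname{Tr}(R^{-1}B)&=\sum_iB_{ii}+\sum_{i<j}\big((q_i+q_j)R_{ij}^2-2R_{ij}B_{ij}\big).
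\end{aligned}
$$
The off-diagonal terms $B_{ij}^d$ are also $O(s^3)$. Completing the squares gives
$$
F(B)=\omega|J|q_c^d+q_c^2\sum_{i<j,\ i,j\in J}R_{ij}^2+\frac12\sum_if''(q_i)x_i^2-\sum_{i<j}\frac{\big(B_{ij}-(1-a_{ij})R_{ij}\big)^2}{a_{ij}}+O(s^3).
$$
The negative squares absorb the error up to $O(\rho^3)$. So near $B_J$,
$$
F(B)\le\omega|J|q_c^d+q_c^2\sum_{i<j,\ i,j\in J}R_{ij}^2+O(\rho^3).
$$
This bound is attained up to $O(\rho^3)$. Take $B_{ij}=(1-a_{ij})R_{ij}$ off the diagonal, $x_i=0$ for $i\in J$, and $x_i=C\rho^2$ for $i\notin J$. Since $a_{ij}=1$ when $i,j\notin J$, a Schur complement shows that $B\succeq0$ for large $C$.

The expansion of $\lambda_{\rm IT}^2$ follows by locating the value of $\omega$ at which the maximum over $J$ changes sign.

### I.2. The likelihood threshold

We have $\|\mathcal S\|\ge|\mathcal S(u_1)|\ge1-r\rho^d$. Also $|\mathcal S(v)|\le(1+r\rho)\max_i|\langle u_i,v\rangle|^{d-2}$ for unit $v$. So a maximizer of $|\mathcal S|$ makes an angle $\theta$ with some $\pm u_i$, where $\theta\to0$ as $\rho\to0$. Since $d\ge3$,
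$$\|\mathcal S\|\le\cos\theta+r(\rho+\theta)^d\le1+O(\rho^d).$$
Thus $\lambda_1=\beta_c+O(\rho^d)$. Now $\lambda_k^2-\lambda_{\rm IT}^2\le\lambda_1^2-\lambda_{\rm IT}^2=O(\rho^2)$, so (5.2) gives $\lambda_1-\lambda_k=O(\rho^d)$. The maximum over $J$ in the theorem is at least $\rho^2/2$, which proves the last assertion. ∎

## Appendix J. Proof of Theorem 6.2

By (3.1) and Theorem 5.3, it suffices to show that $\|\mathcal S\|<|\mathcal S|/\sqrt2$.

Choose coordinates in $U$ with $u_1=(c,s)$, $u_2=(c,-s)$ and $c>s>0$. Then
$$\mathcal S(x,y)=(cx+sy)^d-(cx-sy)^d.$$
By symmetry, $|\mathcal S|$ has a maximizer $v=(x,y)$ on the unit circle with $x\ge0$ and $y>0$. In fact $x>0$, because $\mathcal S(0,1)\le2s^d<2s^2\le\mathcal S(u_1)$.

Put $b=(cx-sy)/(cx+sy)\in(-1,1)$. The Lagrange condition and the bound $b^{d-1}\le b^2$ give
$$
\frac yx=\frac sc\cdot\frac{1+b^{d-1}}{1-b^{d-1}}\le\frac sc\cdot\frac{1+b^2}{1-b^2}=\frac{x^2+(s/c)^2y^2}{2xy}.
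$$
Hence $y<x$. The reflected vector $v'=(x,-y)$ satisfies $\langle v,v'\rangle>0$ and $\mathcal S(v')=-\mathcal S(v)$. Therefore
$$
2\|\mathcal S\|=\langle\mathcal S,v^{\otimes d}-v'^{\otimes d}\rangle\le|\mathcal S|\sqrt{2-2\langle v,v'\rangle^d}<\sqrt2\,|\mathcal S|.\qquad∎
$$

## Appendix K. Proof of Theorem 6.3

Angles are taken between lines, so they lie in $[0,\pi/2]$. Constants depend only on $k$ and $r$. We write $L=\log d$, and $o_d(1)$ refers to the limit $d\to\infty$.

### K.1. Clusters of components

The next lemma allows arbitrary cancellation between components.

**Lemma K.1.** *Let $d\ge k$ and $d^{-1/2}\le\theta\le1$. Suppose that $\mathcal Y\in\Sigma_k$ has all its components within angle $\theta$ of a unit vector $u$. Then*
$$|(\mathrm{Id}-uu^\top)\mathcal Y_{(1)}|\le C\theta|\mathcal Y|.$$
*If $\mathcal Y'$ satisfies the same hypothesis with a vector $u'$ at angle $\alpha\ge\theta$ from $u$, then*
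$$|\langle\mathcal Y,\mathcal Y'\rangle|\le C(\theta/\alpha)|\mathcal Y||\mathcal Y'|.$$

*Proof.* We may assume that $k\ge2$ and $|\mathcal Y|=|\mathcal Y'|=1$. For a matrix $A$, write $\overline A=\frac1d\sum_aA_{[a]}$.

Let $e\perp u$ be a unit vector, let $\iota_e$ denote contraction of one mode with $e$, and put $b_j=|\iota_e^j\mathcal Y|$. If $v_i$ are the components of $\mathcal Y$, the numbers $c_i=\langle e,v_i\rangle/\langle u,v_i\rangle$ satisfy $|c_i|\le2\theta$ and $\prod_i(\iota_e-c_i\iota_u)\mathcal Y=0$. Thus
$$
b_k\le\sum_{j<k}\binom kj(2\theta)^{k-j}b_j.\tag{K.1}
$$

In an orthonormal basis containing $e$, draw a multi-index with probabilities given by the squared entries of $\mathcal Y$. Let $x$ be the fraction of its positions that correspond to $e$, and let $\mu=(\mathbb Ex^k)^{1/k}$. By symmetry of $\mathcal Y$,
$$b_j^2=\mathbb E\prod_{l<j}\frac{dx-l}{d-l}.$$
It follows that $b_j^2\le\mu^j$ for $j\le k$, and that $b_k^2\ge\mathbb E(x-k/d)_+^k\ge(\mu-k\theta^2)_+^k$. Now (K.1) gives
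$$(\mu-k\theta^2)_+^{k/2}\le(\sqrt\mu+2\theta)^k-\mu^{k/2},$$
which forces $\mu\le C\theta^2$. In particular $|\overline{ee^\top}\mathcal Y|=(\mathbb Ex^2)^{1/2}\le C\theta^2$.

Let $H_u=\overline{\mathrm{Id}-uu^\top}$. Summing over at most $k$ orthonormal vectors $e$ gives $|H_u\mathcal Y|\le C\theta^2$. The first claim follows, because $|(\mathrm{Id}-uu^\top)\mathcal Y_{(1)}|^2=\langle\mathcal Y,H_u\mathcal Y\rangle$.

For the second claim, write $u'=u\cos\alpha+e\sin\alpha$ and $D=eu^\top+ue^\top$. Then
$$H_{u'}-\sin^2\alpha=\cos^2\alpha\,H_u-\sin^2\alpha\,\overline{ee^\top}-\sin\alpha\cos\alpha\,\overline D.$$
Moreover,
$$|\overline D\mathcal Y|^2\le1/d+|\langle\mathcal Y,D_{[1]}D_{[2]}\mathcal Y\rangle|\le1/d+2b_2+2b_1^2\le C\theta^2.$$
So $|(H_{u'}-\sin^2\alpha)\mathcal Y|\le C\alpha\theta$. Pairing with $\mathcal Y'$ and using $|H_{u'}\mathcal Y'|\le C\theta^2$ gives $\sin^2\alpha\,|\langle\mathcal Y,\mathcal Y'\rangle|\le C\alpha\theta$. ∎

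### K.2. The likelihood threshold

Fix $\epsilon\in(0,1)$, let $d$ be large, and let $\lambda^2\le(1-\epsilon)L$. We show that every rank-$k$ MLE for $\lambda\mathcal S$ is uninformative.

**Grouping the components.** The $k+r$ vectors $\hat v_j,u_i$ determine at most $p-1$ angles. Hence, for some $\theta=L^jd^{-1/2}$ with $0\le j<p$, none of these angles lies in $(\theta,L\theta)$. Being within angle $\theta$ is then an equivalence relation on these vectors. Each class contains at most one spike.

Write $\hat{\mathcal Y}=\sum_A\mathcal Y_A$, where $A$ runs over the classes containing some $\hat v_j$. By Lemma K.1,
$$
|\hat{\mathcal Y}|^2\ge(1-C/L)\sum_A|\mathcal Y_A|^2,\qquad\langle\mathcal S,\mathcal Y_A\rangle\le\big(\mathbf 1_{A\text{ contains a spike}}+C/L\big)|\mathcal Y_A|.
$$

**The noise on each class.** We apply Theorem 4.1, which is uniform in the tensor, to each nonzero $\mathcal Y_A$.

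- If $A$ contains no spike, take $\mathcal Y=\sqrt L\,\mathcal Y_A/|\mathcal Y_A|$. By Lemma K.1, its unfolding has $\sigma_1^2\le L$ and $\sigma_i^2\le CL\theta^2$ for $i\ge2$. So $\pi_0(\mathcal Y)\le L+O(\log L)$, and w.h.p. $\langle\mathcal Z,\mathcal Y_A\rangle\le(1+o_d(1))\sqrt L\,|\mathcal Y_A|$.
- If $A$ contains a spike, take $\mathcal Y=\mathcal Y_A/|\mathcal Y_A|$. Lemma K.1, centered at that spike, gives $\pi_U(\mathcal Y)\le k\,w(Cd\theta^2)=O(\log L)$. So w.h.p. $\langle\mathcal Z,\mathcal Y_A\rangle\le O(\log L)|\mathcal Y_A|$.

Consequently, w.h.p.,
$$
\ell(\hat{\mathcal Y})\le\sum_A\big(2a_A|\mathcal Y_A|-(1-C/L)|\mathcal Y_A|^2\big),
$$
where $a_A^2=(1-\epsilon+o_d(1))L$ if $A$ contains a spike, and $a_A^2=(1+o_d(1))L$ otherwise. Each summand is at most $(1+o_d(1))a_A^2$, and it is $O(\sqrt L)$ if $|\mathcal Y_A|\le1$.

On the other hand, $\ell(\hat{\mathcal Y})\ge kL-1$ w.h.p., by Lemma 4.3 and (2.2). So for large $d$, w.h.p. the sum has $k$ terms, none of these classes contains a spike, and $|\hat\gamma_j|\ge1$ for all $j$.

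**The alignments vanish.** Each $\hat v_j$ now makes an angle of at least $L/\sqrt d$ with every spike and every other component. For such angles $\alpha$, we have $\cos^{d-2}\alpha\le\kappa:=e^{-L^2/6}$. With $M=\sum_j\hat\gamma_j^2|P\hat v_j|^2$, it follows that
$$
|\langle\lambda\mathcal S,\hat{\mathcal Y}\rangle|\le r\sqrt L\,\kappa M,\qquad|P\hat{\mathcal Y}_{(1)}|^2\ge(1-k\kappa)M.
$$
By (F.1) and (2.2),
$$\Big(\frac{1-k\kappa}{d+3}-2r\sqrt L\,\kappa\Big)M\le o_{\mathbb P}(1).$$
The coefficient is positive for large $d$. So $M\to0$, and the MLE is uninformative.

This proves $\lambda_k^2\ge(1-o_d(1))L$. Conversely, $\|\mathcal S\|\ge\mathcal S(u_1)\ge1$ gives $\lambda_k^2\le\beta_c^2\sim L$.

### K.3. The information-theoretic threshold

One eigenvalue of $R$ is at most $r$, and the others equal $(1+o_d(1))L^{2p}/(2d)$. So $B=R-\mathrm{Id}/(dL)$ is admissible in (I.1) for large $d$. The corresponding matrix $Q$ satisfies
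$$
\xi(Q)\ge r\Big(1-\frac1{dL}\Big)^d\ge r\Big(1-\frac1L\Big),\qquad I(Q)\le\log\det(dLR)=L+O(\log L).
$$
Thus $\lambda_{\rm IT}^2\le(1+o_d(1))L/r$. The matching lower bound follows from (3.1), since $|\mathcal S|^2\to r$.

For $k\ge r$, Theorem 5.3 and (2.2) give $\lambda_k/\lambda_{\rm IT}\le(1+o_d(1))\sqrt r$ uniformly over signals with $r$ spikes. Together with the example, this proves the last assertion. ∎
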